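\documentclass[runningheads,11pt]{llncs}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{leftmargin=*,itemsep=1pt,topsep=2pt}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Online Pricing and Allocation from Censored Sales:\\ The Regret Exponent Is 5/9 at Polynomial Cost\\ in the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
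\titlerunning{Online Pricing and Allocation from Censored Sales}
\institute{}
\maketitle

\begin{abstract}
A seller stocks $m$ supply nodes, posts one price, and serves $n$ demand classes through a transportation LP. Demand is linear in the price, with unknown coefficients and an unknown noise law. If demand is observed, regret $\widetilde O(\poly(m,n)\sqrt T)$ is attainable. We show that this guarantee is impossible when only sales are observed, and we find what replaces it. Among regret bounds that are polynomial in $m$ and $n$, the optimal exponent of $T$ is exactly $5/9$. The lower bound holds on networks of size polylogarithmic in $T$, even with known slopes and with enough capacity to serve all demand. The upper bound is attained by a polynomial-time algorithm, \emph{VESC}, which needs no regularity of the noise and never has to identify the slopes. Both proofs turn on how much information the sales at two different actions have in common.
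\end{abstract}

\section{Introduction}
A seller's records show what was sold, and they omit the orders that could not be filled. With a single warehouse this loss is easy to describe, because demand is visible up to the stock level. In a fulfillment network it is harder. Whether a class is served in full depends on the demand of the classes it competes with, and that demand may be hidden too.

Xu, Wang, Wang and Jiang~\cite{source} introduced an online model in which each period's stock and a uniform price are chosen first, and a transportation LP then allocates the stock. They obtain regret $\widetilde O((m^{3/2}+n)\sqrt T)$ by translating every observed demand vector to every other price. The translation needs uncensored demand, and they leave the censored case open. The dependence on $m$ and $n$ matters here as much as the dependence on $T$: there are $2^n$ stockout patterns, and a guarantee that pays for each of them says little about a large network.

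We therefore ask for the best regret from sales alone when only polynomial factors in $m$ and $n$ are allowed. Discretizing the price and treating each grid point as a separate convex problem leads to $T^{2/3}$. Results for a single location suggest $\sqrt T$. The answer is $T^{5/9}$.

The exponent comes from a trade-off. The profit may have many local maxima, with very different stock vectors. We show that the near-optimal ones fall into about $1/H$ groups, and that the valleys inside a group have depth $O(H^2)$. Learning the affine part of the profit to accuracy $\delta$ costs about $1/\delta$ per group. The non-affine part can be measured with variance $O(H^2)$ by playing in the valleys, which costs about $H^4/\delta^2$ per group. The total is smallest at $H=\delta^{1/4}$, where it equals $\delta^{-5/4}$. Balancing this against $T\delta$ gives $T^{5/9}$.

\paragraph{Main results.}
\begin{enumerate}
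\item \textbf{Censoring rules out polynomial $\sqrt T$ regret.} For every $L\ge3$ there are networks with $m,n\le(\log T)^{2L}$ on which every policy has regret at least $T^{5/9-1/L}$. The same networks admit $\widetilde O(\sqrt T)$ regret when demand is observed.
\item \textbf{A matching polynomial-time algorithm.} For every fixed $k$, VESC has regret $\poly(m,n,\log T)\,T^{5/9+1/k}$. The term $1/k$ disappears if the slopes are known or some feasible stock serves all demand.
\item \textbf{Two structural tools.} Near-optimal actions lie along an almost monotone curve in the plane of price and expected sales. Nearby actions also share a control variate that can be computed from sales, and its error is at most a polynomial multiple of the local curvature.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} sets up the model. Section~\ref{sec:alg} describes VESC. Section~\ref{sec:regret} states the bounds and their ingredients, and Section~\ref{sec:discussion} discusses their scope. Complete proofs are in Appendix~\ref{app}.

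\section{Related Work}\label{sec:related}
Table~\ref{tab} lists the closest results.

\paragraph{Pricing and inventory with censored demand.}
Chen, Chao and Shi~\cite{ccs} and Chen, Wang and Zhou~\cite{cwz} learn a price and a stock level for one product with a nonparametric demand curve. The latter obtain $\widetilde O(\sqrt T)$ regret for concave rewards and the optimal $\widetilde O(T^{3/5})$ for smooth non-concave rewards. Xu, Wang, Chen and Wang~\cite{adv} obtain $\widetilde O(\sqrt T)$ for linear demand and adversarial stock. Recent papers add contexts~\cite{han1,han2} or combine adversarial stock with nonparametric demand~\cite{zwl}. These models have a single location, and their rates above $\sqrt T$ arise with nonparametric demand or contexts. In our hard instances the price response is linear and known.

\paragraph{Inventory networks without pricing.}
Gradient methods for censored inventory problems go back to Huh and Rusmevichientong~\cite{hr}. Regret polynomial in the number of locations and of order $\sqrt T$, up to logarithms, is known for one warehouse supplying several retailers~\cite{lmn} and for spatial repositioning~\cite{jss}. Neither model has a price decision.

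\paragraph{Techniques.}
Submodularity of transportation values goes back to Shapley~\cite{shapley}. We use barycentric spanners~\cite{ak} and the shallow-cut ellipsoid method~\cite{gls}. Separating by finite differences at a random point is an idea of Lee, Sidford and Vempala~\cite{lsv}, which we adapt to relative errors. Our control variate is a function of what is common knowledge, in Aumann's sense~\cite{aumann}, among several actions. Our lower bound imitates the chain of indistinguishable states in Rubinstein's electronic mail game~\cite{rubinstein}. It also uses a small LP whose shadow has exponentially many vertices, in the spirit of~\cite{murty,yarotsky}. For feedback graphs, Koc\'ak and Carpentier~\cite{kc} show that the shape of the minimax regret changes when the problem is large relative to the horizon.

\begin{table}[t]
\centering\small
\caption{Closest results. Logarithmic factors are omitted.}\label{tab}
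\begin{tabular}{lllll}
\toprule
Work & Supply & Price response & Feedback & Regret\\
\midrule
\cite{source} & network & linear & demand & $\poly(m,n)\sqrt T$\\
\cite{jss} & network & no pricing & sales & $n^{2.5}\sqrt T$\\
\cite{adv} & one location & linear & sales & $\sqrt T$\\
\cite{cwz} & one location & nonparametric & sales & $T^{3/5}$, tight\\
\textbf{This paper} & network & linear & sales & $\poly(m,n)\,T^{5/9+o(1)}$, tight\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}\label{sec:setup}
We use the model of~\cite{source}, written in terms of profit and scaled so that all quantities are at most one. We take the inventory set to be convex and change the feedback.

\subsection{Model and regret criterion}
An action $x=(I,p)$ consists of a stock vector in a compact convex set $\cI\subseteq[0,1]^m$ and a price in a closed interval $\cP\subseteq[0,1]$. Stock costs $\gamma\in[0,1]^m$ and shipping costs $C_{ij}\ge0$ are known. For $D\in[0,\infty]^n$ let
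\begin{equation}\label{eq:lp}
f(I,p,D)=\max_{X\ge0}\Big\{\sum_{i,j}(p-C_{ij})X_{ij}:\ \sum_jX_{ij}\le I_i,\ \ \sum_iX_{ij}\le D_j\Big\}.
\end{equation}
In round $t$ the demand at price $p$ is $D_t(p)=a-bp+N_t$, where $a$, $b$ and the law of $N_t$ are unknown. Unsold stock perishes. The expected profit, the gap and the regret are
\[
\Pi(x)=\E f(I,p,D_t(p))-\ip{\gamma}{I},\qquad
\Delta(x)=\max\Pi-\Pi(x),\qquad R_T=\sum_{t\le T}\Delta(x_t).
\]
An action is \emph{$\delta$-optimal} if $\Delta(x)\le\delta$. The horizon $T\ge3$ is known.

\subsection{Assumptions}
\begin{assumption}[Demand]\label{a:demand}
The vectors $N_t$ are i.i.d., have mean zero, and are independent of the policy's randomness. Also $b\in(0,1]^n$, and $D_t(p)\in[0,1]^n$ almost surely for all $p\in\cP$.
\end{assumption}
\begin{assumption}[Sales feedback]\label{a:sales}
A fixed measurable rule selects an optimal solution $X$ of \eqref{eq:lp}. The seller observes only the sales $S_j=\sum_iX_{ij}$, $j\in[n]$.
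\end{assumption}
The next condition is optional. Our main upper bound does not use it.
\begin{assumption}[Ample stock]\label{a:ample}
There are a known $I^\circ\in\cI$ and two known prices, at least $1/3$ apart, at which sales equal demand almost surely.
\end{assumption}

\subsection{Discussion of the assumptions}
The noise may have atoms and arbitrary correlations. Sales determine the realized profit, since $f(x,S)=f(x,D)$. The algorithm receives a guess $\widehat b\in[0,1]^n$ and a number $\eta\le1$ with $\|\widehat b-b\|_\infty\le\eta$. The choice $\widehat b=0$, $\eta=1$ is always valid, and $\eta=0$ means that the slopes are known.

\subsection{A simple censoring example}
\begin{example}\label{ex}
Supply node 1 can serve classes 1 and 2, and class 1 is cheaper to serve. Node 2 can serve class 2 only. Then $S_1=\min\{D_1,I_1\}$ and $S_2=\min\{D_2,I_2+(I_1-D_1)^+\}$. Fix a price and let
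\[
I=(0.2,0.5),\quad I'=(0.3,0.3),\qquad D=(0.2,0.35),\quad D'=(1,0.35),\quad D''=(1,1).
\]
The stock $I$ cannot distinguish $D$ from $D'$. The stock $I'$ cannot distinguish $D'$ from $D''$.
\end{example}
Now move a little probability from $D'$ to $D''$. This raises the profit of $I$ and is invisible at $I'$. At $I$ it looks like a change in the frequencies of $D$ and $D''$, which is hard to detect if these two are common, even when $D'$ is rare. The lower bound builds a long chain of this kind. The upper bound shows that such chains have little effect between nearby actions.

\section{Algorithm: VESC}\label{sec:alg}
\emph{Valley Exploration with Sales Closures} (VESC) has an integer parameter $k\ge1$. Put
\[
\epsilon=T^{-4/9},\qquad W=1+\eta\,\epsilon^{-1/(k+1)}.
\]
We write $\poly$ for a positive quantity at most $(2mn\log T)^{C}$, where $C$ depends only on $k$ and may change between occurrences. \emph{With high probability} means with failure probability at most $(2mnT)^{-C'}$, for a constant $C'$ of our choice.

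\paragraph{What sales reveal.}
The \emph{closure} $\cl_x(D)$ is obtained from $D$ by setting to $\infty$ every coordinate $j$ with $f(x,D+\infty e_j)=f(x,D)$.
\begin{lemma}[Closure]\label{lem:closure}
The vector $\cl_x(D)$ is the largest $D'\ge D$ with $f(x,D')=f(x,D)$, and it is monotone in $D$. If $S$ is a sales vector for $(x,D)$, then $\cl_x(S)=\cl_x(D)$. Moreover $\cl_x(D)+w\le\cl_x(D+w)$ for all $w\ge0$.
\end{lemma}
Thus the closure of the hidden demand can be computed from sales by $n+1$ LPs.

\paragraph{Affine relations.}
An \emph{affine relation} is a sum $\sum_i\alpha_i\Pi(x_i)$ with $\sum_i\alpha_i=0$ and $\sum_i\alpha_ix_i=0$. The procedure \textsc{Relation} estimates one by playing convex combinations of the $x_i$. It splits the relation into relations among very close actions. For each of these it applies the closures of all the actions involved until nothing changes, and it uses the result as a control variate. The estimate depends on the unknown slopes, so the procedure returns a polynomial $\widehat\Lambda$ of degree at most $k$ in $n$ variables. Only the value $\widehat\Lambda(b)$ is guaranteed to be accurate. The construction is in Appendix~\ref{app:relation}.

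\paragraph{Evaluating near-optimal actions.}
A \emph{spanner} of a finite set of vectors is a linearly independent subset that represents every member with coefficients in $[-2,2]$. One can be found in polynomial time~\cite{ak}. For a finite set $J$ of actions, let $B_J\subseteq J$ index a spanner of $\{(1,x):x\in J\}$, with coefficients $\alpha^J_y(x)$. The operator
\[
P_J\phi(x)=\sum_{y\in B_J}\alpha^J_y(x)\phi(y)
\]
maps every function on $J$ to an affine one and fixes affine functions. Each value $(\Pi-P_J\Pi)(y)$ is an affine relation with at most $m+3$ terms. Algorithm~\ref{alg:refine} combines these relations. Its last step treats the monomials of $b$ as unknown linear parameters, so $b$ is never estimated.

\begin{algorithm}[t]
\caption{\textsc{Refine}$(\cY,\delta)$, for a finite set $\cY$ of $\delta$-optimal actions}\label{alg:refine}
\small
\begin{algorithmic}[1]
\State If $\delta>1$, play each action $\poly$ times and return its average profit.
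\State Play each $x\in\cY$ for $\poly/\delta$ rounds. Let $\widehat s(x)$ be its average total sales.
\State Let $H$ be the largest number $2^l\sqrt\delta\le\delta^{1/4}$. Split $\cY$ into nested cells according to the value of $p+\widehat s(x)$, using intervals of widths $H,H/2,\dots,\sqrt\delta$. Add the singletons as a last level.
\State For each cell $J$, each child $J'$ and each $y\in B_{J'}$, call \textsc{Relation} on $(\Pi-P_J\Pi)(y)$ to get $\widehat\Lambda_{J,y}$.
\State For $x$ lying in the cells $J_0\supseteq J_1\supseteq\dots$, let $\chi_x=\sum_l\sum_{y\in B_{J_{l+1}}}\alpha_y^{J_{l+1}}(x)\widehat\Lambda_{J_l,y}$. Let $\Phi(x)$ list $1$, $x$ and the coefficients of $\chi_x$.
\State In each top cell, find a spanner of the vectors $\Phi(x)$ and play each of its members $\poly/\delta^2$ times. Extend their average profits linearly in $\Phi$, and return the values $\widehat\Pi(x)$.
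\end{algorithmic}
\end{algorithm}

\paragraph{Evaluating arbitrary actions.}
The procedure \textsc{Evaluate}$(\cY,\delta,x^\circ)$ takes any finite set $\cY$ and a $\delta$-optimal action $x^\circ$. It adds $x^\circ$ to $\cY$ and calls \textsc{Refine}$(\cY,\delta')$ for $\delta'=2m,m,m/2,\dots$. After each call it discards the actions with $\widehat\Pi(x)<\widehat\Pi(x^\circ)-\delta'/4$. It stops after the first call with $\delta'<8\delta$ and returns the last estimate of each action.

\paragraph{The policy.}
At a fixed price the profit is concave in $I$. VESC maximizes it at all grid prices at once, using the ellipsoid routine \textsc{Search} of Lemma~\ref{lem:search}.

\begin{algorithm}[t]
\caption{VESC (halted whenever round $T$ is reached)}\label{alg:main}
\small
\begin{algorithmic}[1]
\State Let $x^\circ$ be any action and set $\delta=2m$.
\While{$\delta>\epsilon$}
\State Form a price grid of mesh at most $\delta/(100(m+n))$.
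\State Run \textsc{Search} at all grid prices in lockstep, answering each batch $\cY$ of queries by \textsc{Evaluate}$(\cY,\delta,x^\circ)$. Repeat this step $O(\log(mT))$ times.
\State Replace $x^\circ$ by the queried action with the largest estimate, and halve $\delta$.
\EndWhile
\State Play $x^\circ$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}
We state the upper bound first, then its ingredients, and then the lower bound.

\begin{theorem}[Regret from censored sales]\label{thm:upper}
Under Assumptions~\ref{a:demand} and~\ref{a:sales}, for every fixed $k\ge1$, VESC satisfies
\[
\E R_T\le\poly\cdot W^2\,T^{5/9}.
\]
In particular, with no information about the slopes, $\E R_T\le(2mn\log T)^{C_k}\,T^{5/9+1/k}$. If $\cI$ is a rational polytope given by inequalities, VESC can be run with polynomially many LP solves, real arithmetic operations and random draws.
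\end{theorem}

\paragraph{Proof overview.}
We show that the cells formed by \textsc{Refine} have shallow valleys and little curvature. We then turn small curvature into small variance. This bounds the cost of evaluating a batch of actions, and the ellipsoid method needs only $\poly$ batches.

\begin{lemma}[LP regularity]\label{lem:lp}
The value $f$ lies in $[0,m]$. It is concave, nondecreasing and $1$-Lipschitz in $(I,D)$ for the $\ell_1$ norm. It is $m$-Lipschitz in $p$ and submodular in $D$. Hence $\Delta\le2m$, and $\Pi$ is $1$-Lipschitz in $I$ and $(m+n)$-Lipschitz in $p$.
\end{lemma}

Let $s(x)$ be the expected total sales of $x$. For a convex combination $\bar x=(\bar I,\bar p)=\sum_i\lambda_ix_i$, define the random \emph{Jensen gap}
\begin{equation}\label{eq:jensen}
\kappa=f(\bar I,\bar p,D(\bar p))-\sum_i\lambda_if(I_i,\bar p,D(p_i))\in[0,m].
\end{equation}
A set of actions is \emph{$h$-flat} if its prices differ by at most $5h$ and every convex combination of its members satisfies $\Delta(\bar x)+\E\kappa\le8h^2$.

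\begin{lemma}[Geometry of near-optimal actions]\label{lem:geometry}
Let $h\ge\sqrt\delta$. A set of $\delta$-optimal actions on which $p+s(x)$ varies by at most $3h$ is $h$-flat.
\end{lemma}
\emph{Sketch.} A convex combination can lose no more than the covariance of price and sales. It cannot beat the optimum, so this covariance is almost nonnegative.

\begin{lemma}[Low-variance relations]\label{lem:relation}
Let $\epsilon\le\delta\le h^2\le1$ and $\zeta=\delta/\poly$. Consider an affine relation on an $h$-flat list of at most $m+3$ actions, with coefficients in $[-2,2]$. \textsc{Relation} plays $\poly\cdot W^2h^2/\delta^2$ rounds in the convex hull of the list. With high probability, $\widehat\Lambda(b)$ is within $\zeta$ of the relation.
\end{lemma}
\emph{Sketch.} At most $n$ closure steps change anything. Between close actions, concavity lets each step multiply the error by only $e^{2/n}$.

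\begin{lemma}[Batch evaluation]\label{lem:batch}
Let $\epsilon\le\delta\le2m$, $\theta=1/\poly$ and $|\cY|\le\poly\cdot T$. With high probability, \textsc{Refine} returns estimates with error at most $\theta\delta$, and \textsc{Evaluate} returns estimates with error at most $\theta(\delta+\Delta(x))$. Each incurs regret at most $\poly\cdot W^2(\delta^{-5/4}+|\cY|)$.
\end{lemma}

\begin{lemma}[Search with relative errors]\label{lem:search}
Let $g:\cI\to[g_0,g_1]$ be convex, with $g_0>0$. Suppose a query at $I$ returns $g(I)+c$ up to an error $\theta g(I)$, where $c$ is an unknown constant. There is a randomized method \textsc{Search} whose number of queries and required value of $1/\theta$ are polynomial in $m$ and $\log(2g_1/g_0)$. With probability at least $1/2$ it queries a point with $g\le4\min g$.
\end{lemma}

\paragraph{Proof roadmap for Theorem~\ref{thm:upper}.}
Each phase halves the gap bound for $x^\circ$ and makes $\poly$ calls to \textsc{Evaluate} on $\poly/\delta$ actions. Exploration therefore costs $\poly\cdot W^2\epsilon^{-5/4}$, and the final commitment costs $T\epsilon$.

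\begin{corollary}[Known slopes or ample stock]\label{cor:ample}
If in addition $b$ is known or Assumption~\ref{a:ample} holds, then regret $(2mn\log T)^{C}\,T^{5/9}$ is attainable, for an absolute constant $C$.
\end{corollary}

\paragraph{Optimality of the exponent.}
The next theorem holds even when both of these extra conditions are granted.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix an integer $L\ge3$. For every sufficiently large $T$ there is a finite family of instances with the following properties. They share one network with $m,n\le(\log T)^{2L}$, one cube $\cI$, and one known slope vector. They satisfy Assumptions~\ref{a:demand}--\ref{a:ample}, and the sales vector is always unique. Every policy has
\[
\E R_T\ge T^{5/9-1/L}
\]
on some member of the family.
\end{theorem}
\emph{Proof idea.} Up to factors $T^{O(1/L)}$, the base instance has $K=T^{1/9}$ optimal actions, separated by valleys of depth $K^{-2}$. An alternative instance raises the profit of one of them by $K^{-4}$. It does so through a chain of rare scenarios like that of Example~\ref{ex}. The change is invisible at the other optimal actions, and at the favored one it is hidden among common scenarios. It can be seen more clearly in a valley or by overstocking, but both cost too much.

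\begin{corollary}[The optimal exponent]\label{cor:exponent}
Under Assumptions~\ref{a:demand} and~\ref{a:sales}, a guarantee $\E R_T\le C(mn)^CT^\alpha$ for all instances and horizons is attainable for every $\alpha>5/9$ and for no $\alpha<5/9$. Any guarantee $F(m,n)\sqrt T\log^CT$ requires $F(m,n)\ge\exp(\Omega(\max\{m,n\}^{1/38}))$ for infinitely many sizes.
\end{corollary}
\begin{proof}
Take $k$ large in Theorem~\ref{thm:upper} and $L$ large in Theorem~\ref{thm:lower}. For the last claim take $L=19$, so that $F(m,n)\ge T^{1/342}/\log^CT$ while $m,n\le(\log T)^{38}$. \qed
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}
Our bounds are uniform over networks. They do not determine the rate on one fixed network when arbitrary dependence on its size is allowed. The polynomial factors are not optimized, and VESC is not meant as a practical solver. Without known slopes or ample stock, we do not know whether the slack $1/k$ can be removed. The hard instances use rare scenarios and very small positive slopes for all classes but one. It would be useful to find natural conditions that exclude them.

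Within this scope the effect of censoring is settled. Observed demand permits $\sqrt T$ regret at polynomial cost in the network size, and observed sales permit $T^{5/9}$ and no smaller power.

\appendix
\section{Proof Details}\label{app}

\subsection{Proofs of Lemmas~\ref{lem:lp} and~\ref{lem:closure}}
Boundedness, monotonicity and concavity follow from \eqref{eq:lp}. Lowering a capacity by $t$ forces us to drop at most $t$ units of flow, each worth at most one. Total flow is at most $m$, which gives the Lipschitz bound in $p$. It also lets us replace infinite demands by $m$.

By duality, $f=\min\{\ip Iu+\ip Dv:u,v\ge0,\ u_i+v_j\ge p-C_{ij}\}$. Let $(u,v)$ and $(u',v')$ be optimal for $D$ and $D'$. Then $(u\vee u',v\wedge v')$ and $(u\wedge u',v\vee v')$ are feasible. Use the first for $D\vee D'$ and the second for $D\wedge D'$. The rearrangement inequality gives
\[
f(x,D\vee D')+f(x,D\wedge D')\le f(x,D)+f(x,D').
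\]

Consequently, if $D',D''\ge D$ both have the value $f(x,D)$, then so does $D'\vee D''$. Also, a concave nondecreasing function that is constant on an interval is constant to the right of it. These two facts show that $\cl_x(D)$ is the largest vector above $D$ with the same value.

If $D\le E$, then $\cl_x(D)\wedge E$ has the value $f(x,D)$. Submodularity gives $f(x,\cl_x(D)\vee E)\le f(x,E)$, so $\cl_x(D)\le\cl_x(E)$. Sales satisfy $S\le D$ and $f(x,S)=f(x,D)$. Thus $S\le D\le\cl_x(S)$, and the two closures agree. Finally, $\cl_x(D)+w=\cl_x(D)\vee(D+w)\le\cl_x(D+w)$. \qed

\subsection{Proof of Lemma~\ref{lem:geometry}}
The shipment chosen at $x_i$ stays feasible when the price in the objective is changed to $\bar p$. Hence
\[
\E f(I_i,\bar p,D(p_i))\ge\E f(I_i,p_i,D(p_i))+(\bar p-p_i)s(x_i).
\]
Substituting this into \eqref{eq:jensen} gives
\begin{equation}\label{eq:cov}
\Delta(\bar x)+\E\kappa\le\sum_i\lambda_i\Delta(x_i)+\Cov_\lambda(p_i,s(x_i)).
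\end{equation}
Apply \eqref{eq:cov} to the midpoint of two members, and let $p'$ and $s'$ be their differences in price and sales. The left side is nonnegative and the covariance is $p's'/4$, so $p's'\ge-4\delta$. Therefore
\[
p'^2+s'^2=(p'+s')^2-2p's'\le9h^2+8\delta\le17h^2.
\]
Prices and sales thus vary by at most $5h$. For any weights, the right side of \eqref{eq:cov} is then at most $h^2+25h^2/4\le8h^2$. \qed

\subsection{Proof of Lemma~\ref{lem:relation}}\label{app:relation}
Let the list be $x_1,\dots,x_d$, with $d\ge2$ and coefficients $\alpha$. For a weight vector $\lambda$ write $x(\lambda)=(I(\lambda),p(\lambda))=\sum_i\lambda_ix_i$. Let $\bar\lambda$ be uniform, let $\bar p=p(\bar\lambda)$, and let $\kappa$ be the Jensen gap at $\bar\lambda$. Flatness gives $\E\kappa^2\le8mh^2$.

\paragraph{Step 1: reduction to local relations.}
Put $\varrho=1-1/(d(n+1))$, $\lambda^{ij}=e_i+\varrho^j(\bar\lambda-e_i)$ and $\Pi_{ij}=\Pi(x(\lambda^{ij}))$. Telescoping, together with $\sum_i\alpha_i\Pi_{i0}=0$ and Lemma~\ref{lem:lp}, gives
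\begin{align*}
(1-\varrho)\sum_i\alpha_i\Pi(x_i)=\sum_i\alpha_i\Pi_{i1}
&+\sum_i\alpha_i\sum_{j=1}^{j^*}\big(\Pi_{i,j+1}-(1+\varrho)\Pi_{ij}+\varrho\Pi_{i,j-1}\big)\\
&+O\big(d(m+n)\varrho^{j^*}\big).
\end{align*}
With $j^*=\poly$ the remainder is negligible. It suffices to estimate the first sum and each bracket to accuracy $\zeta'=\zeta/\poly$.

Each of these is an affine relation $\sum_{\lambda\in\cT}c_\lambda\Pi(x(\lambda))$ with $|c_\lambda|\le2$. The vector $\sum_\lambda c_\lambda\lambda$ equals $(1-\varrho)\alpha$ for the first sum and $0$ for a bracket. The coordinates of $\lambda^{ij}$ and $\lambda^{i,j+1}$ differ by factors of at most $1+1/n$, and so do those of $\lambda^{i1}$ and $\lambda^{i'1}$. Hence
\begin{equation}\label{eq:close}
\lambda\ge e^{-2/n}\lambda'\qquad\text{for all }\lambda,\lambda'\in\cT.
\end{equation}
Fix one such relation.

\paragraph{Step 2: the common closure.}
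Call $z\in(-\infty,\infty]^n$ \emph{admissible} if $z+\widehat b(\bar p-p_i)\ge0$ for all $i$. For such $z$ define
\[
F_\lambda(z)=f\big(I(\lambda),p(\lambda),z+\widehat b(\bar p-p(\lambda))\big),\qquad
\widetilde F_\lambda(z)=f\big(I(\lambda),\bar p,z+\widehat b(\bar p-p(\lambda))\big).
\]
Then $\widetilde F_\lambda(z)$ is concave in $\lambda$ and $|F_\lambda-\widetilde F_\lambda|\le5mh$. Let $\cl_\lambda$ be the closure for $F_\lambda$, that is, $\cl_{x(\lambda)}$ after the indicated translation.

Starting from $z$, apply the maps $\cl_\lambda$, $\lambda\in\cT$, until none changes the vector. Call the result $z^*$. Each effective step makes another coordinate infinite, so there are at most $n$ of them. By monotonicity, $z^*$ is the least common fixed point above $z$. In particular,
\begin{equation}\label{eq:invariant}
\lambda\in\cT\ \text{ and }\ z\le z'\le\cl_\lambda(z)\quad\Longrightarrow\quad z'^*=z^*.
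\end{equation}

Fix $z$ and put $A(\lambda)=\sum_i\lambda_i\widetilde F_{e_i}(z)$. For $z'\ge z$, the function $\phi_{z'}(\lambda)=\widetilde F_\lambda(z')-A(\lambda)$ is concave and nonnegative on the simplex. Any such function satisfies $\phi(\lambda)\ge t\phi(\lambda')$ whenever $\lambda\ge t\lambda'$ with $t\in[0,1]$. Write $\kappa(z)=\phi_z(\bar\lambda)$. Since $\bar\lambda\ge\lambda/d$, we have $\phi_z\le d\kappa(z)$ everywhere.

A step $\cl_\lambda$ preserves $F_\lambda$, so it raises $\phi(\lambda)$ by at most $10mh$. By \eqref{eq:close}, the new maximum of $\phi$ over $\cT$ is at most $e^{2/n}$ times its new value at $\lambda$. After at most $n$ steps,
\[
\max_{\lambda\in\cT}\phi_{z^*}(\lambda)\le e^2\big(d\kappa(z)+10mnh\big).
\]
Next, $\bar\lambda\pm\alpha/(2d)$ are weight vectors representing the same action as $\bar\lambda$. Nonnegativity of $\phi_z$ at both gives $|\sum_i\alpha_i\widetilde F_{e_i}(z)|\le2d\kappa(z)$. Hence $|\sum_\lambda c_\lambda A(\lambda)|\le2d\kappa(z)$. Together these bounds show, for $\lambda\in\cT$, that
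\begin{equation}\label{eq:small}
|F_\lambda(z^*)-F_\lambda(z)|+\Big|\sum_{\lambda'\in\cT}c_{\lambda'}F_{\lambda'}(z^*)\Big|\le\poly\cdot(\kappa(z)+h).
\end{equation}

\paragraph{Step 3: statistics with small variance.}
Let $\varphi$ be the probability density proportional to $(t-1)^{k+2}(2-t)^{k+2}$ on $[1,2]$. For a radius $\rho\ge5\eta h$, fixed in Step 4, let $\varphi_\rho(u)=\prod_j\rho^{-1}\varphi(u_j/\rho)$. Define
\[
G_\lambda(z)=\int F_\lambda\big((z+u)^*\big)\varphi_\rho(u)\,du,
\]
where the integrand is zero if $z+u$ is not admissible. For $u\in[\rho,2\rho]^n$, any weight vector $\lambda$ and $p=p(\lambda)$, we have
\begin{equation}\label{eq:shift}
D(\bar p)+u+\widehat b(\bar p-p)=D(p)+w,\qquad w=u+(b-\widehat b)(p-\bar p)\in[0,3\rho]^n.
\end{equation}
So $z=D(\bar p)+u$ is admissible, $F_\lambda(z)$ is within $3n\rho$ of $f(x(\lambda),D(p))$, and $\kappa(z)\le\kappa+6n\rho$. Put
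\[
Y_\lambda=f\big(x(\lambda),D(p(\lambda))\big)-G_\lambda(D(\bar p)),\qquad
Y_0=\sum_{\lambda\in\cT}c_\lambda G_\lambda(D(\bar p)).
\]
Stock costs cancel in an affine relation, so our relation equals $\E Y_0+\sum_\lambda c_\lambda\E Y_\lambda$. Each variable is bounded by $\poly$. By \eqref{eq:small}, each has second moment at most $\poly\cdot(h^2+\rho^2)$.

Suppose we play $x(\lambda)$ with $\lambda\in\cT$, at price $p$, and compute $\overline S=\cl_{x(\lambda)}(S)$. Lemma~\ref{lem:closure} gives $D(p)+w\le\overline S+w\le\cl_{x(\lambda)}(D(p)+w)$. By \eqref{eq:invariant} and \eqref{eq:shift},
\begin{equation}\label{eq:observable}
G_{\lambda'}(D(\bar p))=G_{\lambda'}\big(\overline S+b(p-\bar p)\big)\qquad\text{for every }\lambda'\in\cT.
\end{equation}
Thus, given $b$, one play of $x(\lambda)$ yields a sample of $Y_\lambda$ and a sample of $Y_0$.

\paragraph{Step 4: removing the slopes.}
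Translating the argument of $G_\lambda$ amounts to translating $\varphi_\rho$. So its derivative of order $k+1$ along a vector $v$ is at most $m(C_k\|v\|_1/\rho)^{k+1}$ in absolute value, where $C_k$ depends only on $k$.

In \eqref{eq:observable}, replace $b$ by a variable $b'$ and take the Taylor polynomial of degree $k$ at $b'=\widehat b$. This polynomial is computable from the sales. At $b'=b$ its error is at most $m(5C_knh\eta/\rho)^{k+1}$. Since $(\eta/W)^{k+1}\le\epsilon\le\delta$, a radius $\rho=\poly\cdot Wh$ makes this error at most $\zeta'/\poly$.

Play each $x(\lambda)$ for $\poly\cdot W^2h^2/\delta^2$ rounds, and average the polynomial versions of the statistics. This number is at least $\poly/\delta$, because $h^2\ge\delta$. Bernstein's inequality therefore gives accuracy $\zeta'$ at $b'=b$ with high probability. Combining the local relations as in Step 1 gives $\widehat\Lambda$. \qed

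\subsection{Proof of Lemma~\ref{lem:batch}}
\paragraph{\textsc{Refine}.}
For $\delta>1$ the claim follows from Hoeffding's inequality, so let $\delta\le1$. With high probability $|\widehat s-s|\le\sqrt\delta$ on $\cY$. By Lemma~\ref{lem:geometry}, every cell of width $h$ is then $h$-flat, and Lemma~\ref{lem:relation} applies to every call.

We have $P_{J'}P_J=P_J$ on a child $J'$ of $J$, and $P_{\{x\}}\Pi(x)=\Pi(x)$. Hence
\[
\Pi(x)=P_{J_0}\Pi(x)+\sum_lP_{J_{l+1}}(\Pi-P_{J_l}\Pi)(x).
\]
There are $O(\log T)$ levels, so $\Pi(x)$ is within $\poly\cdot\zeta$ of $P_{J_0}\Pi(x)+\chi_x(b)$. On a top cell, this last expression is one fixed linear function of $\Phi(x)$. The dimension of $\Phi$ is $d'=m+2+\binom{n+k}{k}\le\poly$. Interpolating from a spanner multiplies the approximation error and the sampling error by at most $2d'+1$. A choice $\zeta=\theta\delta/\poly$ therefore gives error at most $\theta\delta$.

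It remains to count the regret.
\begin{itemize}
\item Estimating sales costs $\poly\cdot|\cY|$.
\item A relation in a cell of width $h$ costs $\poly\cdot W^2h^4/\delta^2$, since each play has gap at most $8h^2$. There are $\poly/h$ relations at each width $h>\sqrt\delta$, and $|\cY|$ at width $\sqrt\delta$. The total is $\poly\cdot W^2(H^3/\delta^2+|\cY|)$.
\item The last step makes $\poly/\delta^2$ plays of gap at most $\delta$ in each of $\poly/H$ cells. It costs $\poly/(H\delta)$.
\end{itemize}
The bound follows from $\delta^{1/4}/2\le H\le\delta^{1/4}$.

\paragraph{\textsc{Evaluate}.}
Run \textsc{Refine} with tolerance $\theta'=\theta/16$, where we may assume $\theta\le1$. All actions are $2m$-optimal. If $\delta'\ge8\delta$, a retained action has gap at most $\delta+\delta'/4+2\theta'\delta'\le\delta'/2$, so the next call is valid. A discarded action has gap at least $\delta'/4-2\theta'\delta'\ge\delta'/8$, so its error is at most $8\theta'\Delta(x)$. An action present in the last call has error at most $8\theta'\delta$. There are $O(\log(mT))$ calls, all with $\delta'\ge\delta$. \qed

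\subsection{Proof of Lemma~\ref{lem:search}}
Work in the affine hull of $\cI$, and let $m$ denote its dimension. We use two facts from~\cite[Chapters 3 and 4]{gls}. First, $\cI$ lies in an ellipsoid of volume at most $(2m)^{2m}\mathrm{vol}(\cI)$, which is computable in polynomial time for a rational polytope. Second, for a unit vector $w$, the part of the unit ball with $\ip wz\le1/(4m)$ lies in an explicit ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/m)}$.

The set $\mathcal G=\{g\le2\min g\}$ contains a copy of $\cI$ scaled by $g_0/g_1$. So at most $n_0=O(m^2\log(2mg_1/g_0))$ such cuts can preserve $\mathcal G$. We perform $n_0+1$ steps, each in coordinates where the current ellipsoid is the unit ball.

If $\cI$ does not contain the centered ball of radius $1/(4m)$, a separating hyperplane supplies a valid cut. Otherwise $g$ is $8mg_1$-Lipschitz on the ball of radius $1/(8m)$. Let $c_0=1/(20m^{3/2})$, and draw $y$ uniformly from $[-c_0,c_0]^m$. Query $y$ and the points $y+te_i$, for a step $t\le c_0$ chosen below. Let $\widehat v$ be the vector of difference quotients, and cut with $w=\widehat v/\|\widehat v\|$ (any $w$ if $\widehat v=0$). Almost surely $g$ has a gradient $v$ at $y$.

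Along the $i$th coordinate, the function $\operatorname{arsinh}(\partial_i^+g/g_0)$ is nondecreasing and bounded in absolute value by $\Lambda=\operatorname{arsinh}(8mg_1/g_0)$. Its expected increase from $y$ to $y+te_i$ is at most $\Lambda t/c_0$. Put
\[
\beta=\frac1{120m^{3/2}},\qquad t=\frac{c_0\beta}{2m\Lambda(n_0+1)},\qquad\theta=\frac t{300m^{3/2}}.
\]
By Markov's inequality, with probability at least $1/2$ all these increases are at most $\beta$, over all steps. On this event each exact difference quotient is within $3\beta(g_0+|v_i|)$ of $v_i$.

Suppose that $g(y)>4\min g$ and that the ball contains $\mathcal G$. For $z\in\mathcal G$, convexity gives $\ip v{z-y}\le-g(y)/2$. Hence $\|v\|\ge g(y)/4\ge g_0$. The query errors change each quotient by at most $\theta(g(y)+g(y+te_i))/t\le15\theta\|v\|/t$. Therefore
\[
\|\widehat v-v\|\le\sqrt m\,(6\beta+15\theta/t)\|v\|\le\|v\|/(10m).
\]
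For $z\in\mathcal G$ it follows that $\ip{\widehat v}z\le\ip vy+\|\widehat v-v\|\le3\|v\|/(20m)\le\|\widehat v\|/(4m)$. So the cut preserves $\mathcal G$. This cannot happen in every step, and hence some queried $y$ has $g(y)\le4\min g$. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:ample}}
Suppose $x^\circ$ is $\delta$-optimal at the start of a phase, as it is for $\delta=2m$. By Lemma~\ref{lem:lp}, some grid price $p$ has $\min_I\Delta(I,p)\le\delta/100$. Apply Lemma~\ref{lem:search} to $g(I)=\Delta(I,p)+\delta/100$, which takes values in $[\delta/100,3m]$. By Lemma~\ref{lem:batch} with tolerance $\theta/100$, the negated estimates of \textsc{Evaluate} are valid answers to its queries.

After the repetitions, with high probability some queried action has gap at most $0.07\delta$. The queried action with the largest estimate then has gap at most $\delta/2$. This completes the induction.

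A phase makes $\poly$ calls on $\poly/\delta$ actions, so its regret is at most $\poly\cdot W^2\delta^{-5/4}$. The total number of estimates is polynomial in $m$, $n$ and $T$. All of them are therefore correct except with probability $1/T$. Hence
\[
\E R_T\le\poly\cdot W^2\epsilon^{-5/4}+T\epsilon+2m\le\poly\cdot W^2T^{5/9}.
\]
For $\eta=1$ we have $W^2\le4T^{8/(9k+9)}\le4T^{1/k}$.

Closures are computed by LPs, and spanners and ellipsoid steps take polynomial time. Each Taylor coefficient in Appendix~\ref{app:relation} is the integral of a bounded LP-computable function against a partial derivative of $\varphi_\rho$. That derivative is a product of univariate polynomials. Monte Carlo integration with $\poly/\zeta^2$ samples therefore gives the required accuracy at $b'=b$, with high probability. This proves the theorem.

For the corollary take $k=1$. If $b$ is known, then $W=1$. Under Assumption~\ref{a:ample}, first play $I^\circ$ at each of the two prices for $\poly\cdot T^{4/9}$ rounds. With high probability, the difference of average sales gives a valid guess with $\eta=T^{-2/9}$. Then $W=2$. \qed

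\subsection{Proof of Theorem~\ref{thm:lower}}
Notation in this subsection is local, and constants may depend on $L$. We use $\cI=[0,2]^m$ and $\cP=[2,3]$, and rescale at the end. For a large integer $r$ put
\[
Q=4^L,\quad\rho=16^r,\quad K=Q^r=\rho^{L/2},\quad\omega_\ell=\rho^{\ell-L-3}\ \ (0\le\ell\le L+1),\quad\varepsilon=\rho^{-2L}.
\]
We often use that $\rho$ exceeds every fixed power of $r$.

Let $V=[r]\times\{0,\dots,Q-1\}$ be a set of $N=rQ$ \emph{labels}, and let
\[
\cU=\Big\{u\in\mathbb R_+^V:\sum_au_{ia}=1\text{ for each }i\in[r]\Big\}.
\]
An \emph{arm} is a word $k\in\{0,\dots,Q-1\}^r$. It has a label set $V_k=\{(i,k_i):i\in[r]\}$, whose indicator vector is a vertex of $\cU$. Put $d_k(u)=\sum_{v\notin V_k}u_v$, which is half the $\ell_1$ distance to that vertex, and put $d(u)=\min_kd_k(u)$. At most one arm has $d_k(u)<1/2$.

\paragraph{Step 1: a tree that hides information.}
The tree has $A$-nodes and $B$-nodes of levels $1,\dots,L$. The root has one child, a $B$-node of level $L$, and these two nodes have no label. Every $B$-node of level $\ell$ has $N$ children, which are $A$-nodes of level $\ell$, one for each label. Every $A$-node of level $\ell\ge2$ has $N$ children, which are $B$-nodes of level $\ell-1$, one for each label. The $A$-nodes and $B$-nodes of level $\ell$ form layers $2\ell-1$ and $2\ell$, and the root forms layer $2L+1$. There are $M=O(r^{2L-1})$ nodes.

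Each node $w$ is both a supply node and a demand class. Its stock can serve itself and its ancestors. Classes are served greedily, descendants first; Step 3 enforces this order. Define the \emph{net} of $w$ by
\[
z_w=I_w-D_w+\sum_{c\text{ child of }w}z_c^+.
\]
Then $w$ passes $z_w^+$ units to its parent, and it is short exactly when $z_w<0$. Nets are nonincreasing in the demands and $1$-Lipschitz in the stocks. \emph{Raising the demand of a short class changes no sales.}

For $u\in\cU$, the \emph{nominal stock} $I_w(u)$ of a node with level $\ell$ and label $v$ is $8\omega_\ell u_v$ for an $A$-node and $\omega_\ell u_v$ for a $B$-node. For unlabelled nodes we read $u_v=0$ and give no stock. Define
\[
\alpha_1=0,\qquad\beta_\ell=2\omega_\ell+(N-r)\alpha_\ell,\qquad\alpha_{\ell+1}=r(\omega_\ell+\beta_\ell)-\omega_\ell/4.
\]
For large $r$ we have $2\omega_\ell\le\beta_\ell\le3\omega_\ell$ and $\omega_\ell\le\alpha_{\ell+1}\le4r\omega_\ell$. The base demands are
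\[
\begin{array}{ll}
\text{leaf:}&\omega_0/4,\\
B\text{-node of level }\ell:&r(8\omega_\ell+\alpha_\ell)-2\omega_\ell,\\
A\text{-node of level }\ell+1:&(N-r)\beta_\ell+\omega_\ell/4,\\
\text{root:}&\omega_L\text{ (\emph{low}) or }1\text{ (\emph{high})}.
\end{array}
\]
The \emph{reference system} has nominal stocks and omits the base demand of the leaves. That demand lowers any net by at most $M\omega_0$. By induction, the reference nets are $8\omega_\ell u_v+\alpha_\ell$ at $A$-nodes and $\omega_\ell u_v+\beta_\ell$ at $B$-nodes. The net of a low root is $\beta_L-\omega_L$.

Fix an arm $k$. The top $B$-node is \emph{active}. A child of an active $B$-node is active if its label is outside $V_k$. A child of an active $A$-node is active if its label is in $V_k$. For $0\le j\le2L$, \emph{scenario $(k,j)$} raises to $1$ the demand of all active nodes in layers $1,\dots,j$. Scenario $(k,0)$ is the base scenario for every $k$. Inactive subtrees are untouched, so in the reference system,
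\begin{align}
\text{in }(k,2\ell-1),\text{ an active $B$-node of level $\ell$ has net}\quad&\omega_\ell(u_v+2-8d_k),\label{eq:B}\\
\text{in }(k,2\ell),\text{ an active $A$-node of level $\ell+1$ has net}\quad&8\omega_{\ell+1}u_v+\omega_\ell(d_k-1/4).\label{eq:A}
\end{align}
In \eqref{eq:A} we have $u_v\le d_k$. In the base scenario, with its leaf demands included, an active leaf has net $8\omega_1u_v-\omega_0/4$, again with $u_v\le d_k$.

Now let the actual stocks be within $\ell_1$ distance $e$ of the nominal ones. The following two statements hold for either root demand.
\begin{description}
\item[Near.] Suppose $d_k\le1/(100\rho)$ and $e\le\omega_0/16$. Then $(k,2\ell-2)$ and $(k,2\ell-1)$ give the same sales for every $\ell$. Indeed, the nodes being raised have net at most $\omega_{\ell-1}(0.09-0.25)+e<0$. Also, in $(k,2L)$ a low root is short, so its two demands give the same sales.
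\item[Far.] Suppose $d_k\ge1/2$ and $e\le\omega_\ell/2$. Then $(k,2\ell-1)$ and $(k,2\ell)$ give the same sales. Indeed, by \eqref{eq:B} the nodes being raised have net at most $-\omega_\ell+e<0$.
\end{description}
Both statements remain true if all demands are increased by the same small amount.

We now define the base law $\mu_0$. For each arm $k$, each $j\in\{2\ell-1,2\ell\}$ and each root demand, the corresponding scenario has probability $\pi_\ell=\rho^{-(L+\ell)/2}$. These probabilities sum to $4\sum_\ell\rho^{-\ell/2}\le1/2$. The rest is split equally between the low and high base scenarios. The alternatives are
\[
\mu_k=\mu_0+\varepsilon\sum_{\ell=1}^L\sigma_{k\ell},\qquad
\sigma_{k\ell}=(\delta_{\rm high}-\delta_{\rm low})\otimes(\delta_{(k,2\ell-1)}-\delta_{(k,2\ell)}).
\]
Since $\varepsilon\le\pi_L/2$, we have $\mu_k\ge\mu_0/2$. In the far case, $\sigma_{k\ell}$ has no effect on the law of sales. In the near case the sum telescopes, and
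\begin{equation}\label{eq:near}
\sum_\ell\sigma_{k\ell}\ \text{ has the same effect on sales as }\ (\delta_{\rm high}-\delta_{\rm low})\otimes\delta_{\rm base}.
\end{equation}

\paragraph{Step 2: the tree is almost flat under $\mu_0$.}
Let $\Gamma(u)$ be the expected total sales in the tree under $\mu_0$, with nominal stocks. By symmetry it takes one value $\Gamma_0\le1$ at all vertices of $\cU$. We claim that
\begin{equation}\label{eq:flat}
|\Gamma(u)-\Gamma_0|\le48LM\omega_1\,d(u).
\end{equation}
The total nominal stock is constant on $\cU$, and a high root buys all that is left. With a low root the unsold stock is $z_{\rm root}^+$, a continuous piecewise affine function of $u$. On each piece, its gradient is the sum of $\nabla I_w$ over the nodes whose whole path to the root has positive net.

Consider $(k,j)$ with $j\in\{2\ell-1,2\ell\}$. Let $\cW$ be the set of nodes outside the subtrees of the active $B$-nodes of level $\ell$. We compare $z_{\rm root}^+$ with $\sum_{w\in\cW}I_w(u)$.
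\begin{itemize}
\item Nodes above layer $2\ell+1$ have reference net at least $\omega_{\ell+1}$ in the base scenario. Demand changes at levels up to $\ell$ lower it by at most $8M\omega_\ell$, so it stays positive. The two gradients therefore differ only through nodes of level at most $\ell+1$, and so by at most $8M\omega_{\ell+1}$ in $\ell_\infty$.
\item Suppose $d_k\ge1/2$. The active $B$-nodes of level $\ell$ are then short. If $\ell=L$, both gradients vanish. Otherwise every non-leaf node of $\cW$ has positive net. This follows from \eqref{eq:A} for active $A$-nodes of level $\ell+1$, from the previous item for higher nodes, and from the base nets for untouched subtrees. The gradients then differ only through leaves, and so by at most $8M\omega_1$.
\end{itemize}
In the base scenario the second bound holds everywhere, with $\cW$ the whole tree.

The sum over $k$ of $\sum_{w\in\cW}I_w(u)$ is linear and invariant under permuting the labels within each block. So it is constant on $\cU$. At any $u$, at most one arm has $d_k<1/2$. Since $\pi_\ell\omega_{\ell+1}\le\omega_1$, the function $\Gamma$ is Lipschitz for the $\ell_1$ norm with constant
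\[
8M\Big(\omega_1+2\sum_\ell\pi_\ell\omega_{\ell+1}\Big)\le24LM\omega_1.
\]
This proves \eqref{eq:flat}.

\paragraph{Step 3: making the $K$ vertices optimal.}
Consider the following equations in nonnegative variables, where $s_{r+1}=0$:
\[
\sum_au_{ia}=1,\qquad y_{ia}+y'_{ia}=u_{ia},\qquad\sum_ay_{ia}=s_{i+1},\qquad4Qs_i=4\sum_aa\,u_{ia}+s_{i+1}.
\]
Every $u\in\cU$ extends to a solution, and all solutions lie in the unit cube. Define
\[
\psi=\sum_i(4Q)^{-2i}\sum_a(16a^2u_{ia}+8a\,y_{ia}).
\]
For a fixed $i$, let $a$ be random with law $u_{i\cdot}$, and let $Y=y_{ia}/u_{ia}\in[0,1]$. Squaring the last equation and iterating gives
\[
\psi-s_1^2=\sum_i(4Q)^{-2i}\big(16\Var_i(a)+8\Cov_i(a,Y)\big).
\]
Let $a'$ be an independent copy of $a$. Then $\Cov_i(a,Y)\ge-\frac12\E|a-a'|\ge-\Var_i(a)$, and $\Var_i(a)\ge\frac12(1-\max_au_{ia})$. Since $(4Q)^{-2r}=\rho\omega_1$,
\begin{equation}\label{eq:parabola}
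\psi-s_1^2\ge4\rho\omega_1\,d(u),\qquad\text{with }\psi=s_1^2\text{ at the vertices of }\cU.
\end{equation}

Add variables with $t_{v,0}=u_v$ and $2t_{v,j+1}=t_{v,j}$, for $0\le j<4r(L+2)$. For each tree node add the equation $I_w=t_{v,j}$ or $I_w=0$ that sets its stock to the nominal value.

All coefficients are integers of absolute value at most $4Q$. We reduce them to $0$ and $1$ as follows. Give each variable $4Q$ copies, one of which is the variable itself, and $4Q$ complements. Require each copy and each complement to sum to $1$. Replace a term with positive coefficient $c$ by $c$ copies. Replace a term with coefficient $-c$ by $c$ complements, adjusting the constant.

Treat every variable as the stock of a supply node. The system now reads $I(E_j)=c_j$ for sets $E_j$ of nodes, where $I(E)=\sum_{i\in E}I_i$ and $0\le c_j\le|E_j|$. It has $O(r^{2L-1})$ variables and equations. Let $\nu(I)=\sum_j|I(E_j)-c_j|$.

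Every $I\in[0,2]^m$ can be repaired to an exact solution $I'$ with
\[
e:=\|I-I'\|_1\le r^{O(1)}\nu(I).
\]
To see this, note that the copy equations bound each original residual by $r^{O(1)}\nu$. Project $u$ onto $\cU$, and recompute $s_r,\dots,s_1$. Truncate $y_{ia}$ to $[0,u_{ia}]$ and adjust its sum to $s_{i+1}$. All other variables are then determined. The two recursions have coefficients $1/(4Q)$ and $1/2$, so they do not amplify errors. For an action with stock $I$, we write $u$, $d_k$ and $d$ for the values at $I'$.

Let $\lambda_1=1/(2\sum_j(1+|E_j|))$. Choose $\lambda\le\lambda_1$ with $1/\lambda=r^{O(1)}$ and $\lambda_1\nu\ge6\lambda e$ for all $I$. Add three kinds of demand class.
\begin{itemize}
\item A \emph{check} class for each $j$, served by the nodes of $E_j$.
\item A \emph{selector} class, served by the node $s_1$.
\item A \emph{market} class, served by a new free supply node $I_0$. Its demand is always $a_0-p$, where $a_0=4-\lambda_1\sum_jc_j-\lambda\Gamma_0\in[3,4]$.
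\end{itemize}
With probability $\lambda$, the tree receives a scenario drawn from $\mu_0$ or $\mu_k$, and the selector class has demand $1$. With probability $\lambda_1$ for each $j$, check class $j$ has demand $c_j$. All demands not mentioned are zero. The stock cost is $\lambda_1\sum_jI(E_j)+2\lambda s_1+\lambda^2\psi/4$.

Let $\varsigma=\rho^{-10L}$. Add $\varsigma(3-p)$ to the demand of every class except the market class, so that all slopes are positive. Rank the classes with the tree classes first, descendants before ancestors. Shipping to a class costs $\varsigma$ times its rank on permitted arcs, and $4$ on all other arcs.

The feasible sales vectors on permitted arcs form a polymatroid, and the margins are positive and distinct. So the unique optimal sales vector is the greedy one~\cite{edmonds}, as Step 1 assumed. The terms in $\varsigma$ change every profit by at most $r^{O(1)}\varsigma$, and the regret by $o(1)$ for the horizons below. We therefore compute profits with $\varsigma=0$. The stock $(2,\dots,2)$ serves all demand in every scenario and at every price.

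Let $\Pi_0$ and $\Pi_k$ be the profits under $\mu_0$ and $\mu_k$, and let $\Delta_0$ be the gap under $\mu_0$. Extending $\Gamma$ to all stock vectors,
\begin{align*}
\Pi_0(I,p)=p\min\{I_0,a_0-p\}&+\lambda_1\sum_j\big(p\min\{I(E_j),c_j\}-I(E_j)\big)\\
&+\lambda p\big(\min\{s_1,1\}+\Gamma(I)\big)-2\lambda s_1-\lambda^2\psi/4.
\end{align*}
For $p\ge2$ we have $p\min\{t,c\}-t\le(p-1)c-|t-c|$. The second line is $5\lambda$-Lipschitz in $I$, so we may evaluate it at $I'$ at a cost of $5\lambda e$. With $s_1$ and $\psi$ taken at $I'$, this gives
\[
\Pi_0\le p(4+\lambda s_1-p)-2\lambda s_1-\frac{\lambda^2}4\psi-\lambda_1\sum_jc_j+3\lambda|\Gamma(u)-\Gamma_0|-\lambda e.
\]
The first two terms sum to at most $4+\lambda^2s_1^2/4$, with equality at $p=2+\lambda s_1/2$. By \eqref{eq:flat} and \eqref{eq:parabola}, for large $r$,
\begin{equation}\label{eq:gap}
\max\Pi_0=4-\lambda_1\sum_jc_j,\qquad\Delta_0\ge\tfrac12\lambda^2\rho\omega_1\,d+\lambda e.
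\end{equation}
For each arm $k$ the maximum is attained at an action $x_k$. It consists of the exact solution at vertex $k$, the stock $I_0=2$, and the price $2+\lambda s_1/2$.

\paragraph{Step 4: information and regret.}
Let $\kl_k(x)$ be the KL divergence from the law of sales at $x$ under $\mu_0$ to that under $\mu_k$. We use $\mathrm{KL}(P\|P')\le\sum(P-P')^2/P'$, together with data processing and $\mu_k\ge\mu_0/2$. Each $\sigma_{k\ell}$ that affects sales contributes at most $8\varepsilon^2/\pi_\ell$. There are three cases.
\begin{itemize}
\item In the near case, \eqref{eq:near} only moves mass between the two base scenarios. Each has probability at least $\lambda/4$, so $\kl_k\le16\varepsilon^2$.
\item Suppose $d_k<1/2$ but the near condition fails. Then $d=d_k$, and \eqref{eq:gap} gives $\Delta_0\ge\rho^{-L-3}/r^{O(1)}$. Hence $\kl_k\le8L\varepsilon^2\rho^L\le r^{O(1)}\varepsilon^2\rho^{2L+3}\Delta_0$.
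\item For arms with $d_k\ge1/2$, only levels with $\omega_\ell<2e$ contribute. Since $K/(\pi_\ell\omega_\ell)=\rho^{2L+3-\ell/2}$, the sum over all these arms is at most $16L\varepsilon^2\rho^{2L+3}e$. This is at most $r^{O(1)}\varepsilon^2\rho^{2L+3}\Delta_0$.
\end{itemize}
At most one arm falls under the first two cases. So for every action $x$,
\begin{equation}\label{eq:info}
\sum_k\kl_k(x)\le\varepsilon^2\big(16+\rho^{2L+4}\Delta_0(x)\big).
\end{equation}

At $x_k$ in the base scenario, a high root sells at least $\beta_L-\omega_L-M\omega_0\ge\omega_L/2$ more than a low root. By \eqref{eq:near}, $\Pi_k(x_k)\ge\max\Pi_0+\lambda\varepsilon\omega_L$.

In contrast, every action with $d_k\ge1/2$ has $\Pi_k\le\max\Pi_0$. If $e\le\omega_1/2$, this holds because $\Pi_k=\Pi_0$ there. Otherwise, switching the root demand changes total sales by at most one, and so
\[
\Pi_k-\Pi_0\le6L\lambda\varepsilon\le\lambda\omega_1/2\le\Delta_0,
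\]
where we used $L\ge3$. Under $\mu_k$, each such action therefore has gap at least $\lambda\varepsilon\omega_L$.

Given $T$, take the least $r$ with $T\le\rho^{9L/2}/1000$. Then $T=\Theta(\rho^{9L/2})$, and $m,n=O(r^{2L-1})\le(\log T)^{2L}$ for large $T$. Suppose a policy has $\E_0R_T\le\rho^{5L/2-4}/100$. Note that $\varepsilon^2/K=\rho^{-9L/2}$. By the chain rule and \eqref{eq:info}, the divergence between the laws of the full history under $\mu_0$ and $\mu_k$, averaged over $k$, is at most $0.016+0.01<1/32$.

Let $T_k$ count the rounds with $d_k<1/2$, so that $\sum_kT_k\le T$. Pinsker's and Jensen's inequalities give
\[
\frac1K\sum_k\E_kT_k\le\frac TK+\frac T8\le\frac T2.
\]
Some $k$ therefore has $\E_kR_T\ge\lambda\varepsilon\omega_LT/2\ge\rho^{5L/2-3}/r^{O(1)}$. So for large $T$, every policy has regret at least
\[
\rho^{5L/2-4}/100\ \ge\ T^{5/9-8/(9L)}/100
\]
on one of the $K+1$ instances.

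Finally, divide prices and costs by $3$, and divide quantities by $3+\max_jc_j=r^{O(1)}$. Take the intercept $a$ so that the noise has mean zero. The instances now satisfy Assumptions~\ref{a:demand}--\ref{a:ample}. The rescaling loses only a polylogarithmic factor, so the regret is at least $T^{5/9-1/L}$ for large $T$. \qed

\end{document}
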